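# Worst-Case Cost of Multi-Index Inference for Hidden Markov Models over Long Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing a posterior expectation to mean square error $\varepsilon^2$, for a hidden Markov model with $n$ observations and a static parameter. The signal is available only through simulators discretized in $d$ directions. The multi-index SMC$^2$ method of Jasra, Law and Xu has cost $\mathcal O(\varepsilon^{-2})$ for fixed $n$, with an unspecified dependence on $n$. We determine the best possible dependence, in the worst case over a class of models. The class is defined by pathwise mixed-difference bounds, with variance rates $\beta_i$ above the cost rates $\gamma_i$, and by a stability condition under which an undiscretized particle method would cost $\mathcal O(n^2\varepsilon^{-2})$.

Put $r_i=2\gamma_i/\beta_i$, and let log-likelihood errors over $k$ steps accumulate at most like $k^\lambda$, where $0<\lambda\le1$. Suppose first that, as in multi-index SMC$^2$, each simulation uses fresh noise and couples only neighbouring discretizations. Then the optimal cost over all algorithms has exact order $\varepsilon^{-2}n^{2+\lambda\sum_i r_i}$. If the noise can be replayed, the optimal cost falls to $\varepsilon^{-2}n^{\max\{2,\,1+\lambda\max_i r_i\}}$, up to a power of $\log n$ that is absent when $\lambda\max_i r_i<1$. A new particle filter attains this rate. The lower bounds use finite-state signals and do not concern any particular SPDE.

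## 1 Introduction

We consider Bayesian inference for the states and static parameter of a hidden Markov model (HMM) whose signal must be discretized in $d$ directions, such as time and the space coordinates of a stochastic partial differential equation (SPDE). Multi-index Monte Carlo (MIMC) [2] extends multilevel Monte Carlo [3] by estimating mixed differences across these directions. With enough mixed regularity it reaches mean square error (MSE) $\varepsilon^2$ at cost $\mathcal O(\varepsilon^{-2})$, for every $d$.

Jasra, Law and Xu [1] brought this idea to HMMs. Their method simulates at most $2^d$ neighbouring discretizations jointly, tilts the joint law by the approximate coupling of [4, 5], and samples it with SMC$^2$ [6]. They obtain the rate $\varepsilon^{-2}$, and leave aside the dependence of their bounds on $d$ and on the number $n$ of observations. For diffusions with $d=1$, it is conjectured in [4, Section 3.4] that the constants can be made uniform in time. The only price of a long record would then be the factor $n^2$ that comes from running $n$ particles for $n$ steps.

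We ask what the price is for the best algorithm. Assume the pathwise rate condition and the stability condition of Section 3, with $\beta_i>\gamma_i$. Write
$$r_i=2\gamma_i/\beta_i,\qquad r=\max_i r_i,\qquad R=\sum_i r_i .$$
The exponent $\lambda\in(0,1]$ measures how errors accumulate in time, and $\lambda=1$ assumes no cancellation. We prove the following.

| Access to the simulator | Optimal worst-case cost |
|---|---|
| Neighbouring indices and fresh noise, as in [1] | $\varepsilon^{-2}n^{2+\lambda R}$ |
| Replayable noise, $\lambda r<1$ | $\varepsilon^{-2}n^{2}$ |
| Replayable noise, $\lambda r\ge1$ | $\varepsilon^{-2}n^{1+\lambda r}$, up to a power of $\log n$ |

A single-level particle method costs $\mathcal O(\varepsilon^{-2-R}n^{2+\lambda R})$ on this class. Thus MIMC removes the sum over directions from the exponent of $\varepsilon$, but with the access used in [1] no algorithm removes any of it from the exponent of $n$. For example, if $d=4$, $\beta_i=2$, $\gamma_i=1$ and $\lambda=1$, the optimal growth is $n^6$ without replay and $n^2$, up to logarithms, with it.

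We briefly distinguish these results from earlier work. The ratio estimators of [7] and the debiasing scheme of [8] give upper bounds for a fixed data set. Lower bounds over all algorithms are known for forward problems [9]. For particle methods, [10] bounds from below the variance of maximally coupled resampling, and [11] bounds the number of particles needed by myopic samplers, with no discretization present. We know of no published bound over all algorithms that links the horizon to the discretization rates.

Several of our tools are borrowed. The lower bounds combine two-point testing [20] with random relabelling, a device familiar from black-box complexity [18]. The algorithms use sparse grids [14], importance sampling with estimated likelihoods [13], and a variance bound of the type in [12]. Time-varying particle numbers appear in [15]. Coalescence of ancestral lines [16] and stored seeds [17] have been used to save memory; we use them to save simulation.

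Section 2 explains the ideas and Section 3 sets up the problem. The algorithms are in Section 4, the theorems in Section 5 and the hard examples in Section 6. The remaining proofs are in the appendix.

## 2 High-Level Discussion of the Results

Take $\lambda=1$ in this section.

### 2.1 The obstruction

A log-likelihood error of size $1/n$ per step can change the likelihood by a constant factor. Suppose that direction $i$ conceals one such error, with a random sign $\sigma_i$, until it is refined to some level $m_i$. The rate condition allows this level to have cost $n^{r_i}$.

The log-likelihood then contains a sum $a\sum_i\sigma_i$, whose mixed differences across two or more directions vanish. The likelihood, however, contains the product $\sigma_1\cdots\sigma_d$. We make the answer depend on this product while every proper subset of the signs is pure noise. A simulation then helps only if it is fine in all directions at once, and it costs $n^R$.

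A second difficulty is that a bias of size $\varepsilon/n$ in each transition moves the posterior by $\varepsilon$. Detecting such a bias takes $n^2\varepsilon^{-2}$ transitions. The two costs need not multiply, since an algorithm could read the signs at a fine index and then measure the bias at a coarse one. We prevent this by giving the states unrelated names at coarse and fine indices.

### 2.2 The benefit of replay

With replay, sparse-grid combination can be applied to the log-likelihood before it is exponentiated. This replaces $R$ by $r$.

Moreover, the last $2^j$ terms of the log-likelihood need only be accurate to about $2^{-j}$ each. We therefore refine the past in dyadic blocks, and shrink the population just before refining a long block. Only a few surviving paths are ever simulated finely.

## 3 Rigorous Problem Formulation

### 3.1 Discretized model

Let $n\ge2$. Let $\theta\sim\nu$, and let $\omega_1,\dots,\omega_n$ be i.i.d. *seeds* independent of $\theta$. For $\alpha\in\mathbb N_0^d$ the discretized signal is
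$$X_{p,\alpha}=F_{p,\theta,\alpha}(X_{p-1,\alpha},\omega_p),\qquad 1\le p\le n,$$
where $F_{1,\theta,\alpha}$ ignores its first argument. The data enter through positive potentials, typically $G_{p,\theta,\alpha}(x)=g_{\theta,\alpha}(x,y_p)$. Given quantities of interest $\varphi_\alpha$, put
$$\Lambda_{p,\alpha}=\sum_{q=1}^p\log G_{q,\theta,\alpha}(X_{q,\alpha}),\qquad \phi_\alpha=\varphi_\alpha(X_{1:n,\alpha},\theta),\qquad \pi_{n,\alpha}(\varphi)=\frac{\mathbb E[\phi_\alpha e^{\Lambda_{n,\alpha}}]}{\mathbb E[e^{\Lambda_{n,\alpha}}]}.$$

Let $\Delta_if_\alpha=f_\alpha-f_{\alpha-e_i}$, with the second term omitted when $\alpha_i=0$, and let $\Delta=\Delta_1\cdots\Delta_d$. Inequalities between indices are coordinatewise. We write $e_U=\sum_{i\in U}e_i$, $\mathbf 1=(1,\dots,1)$ and $[M]=\{1,\dots,M\}$.

### 3.2 The class of models

Fix $\beta_i>\gamma_i>0$, $\lambda\in(0,1]$, $A\ge1$ and $B\ge10$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on these numbers and on $d$.

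**(B1)** For all $\theta$, $\omega_{1:n}$ and $\alpha$, we have $|\Delta\phi_\alpha|\le A2^{-\beta\cdot\alpha/2}$. If $\alpha\ne0$, then also
$$|\Delta(\Lambda_{q,\alpha}-\Lambda_{p,\alpha})|\le A(q-p)^\lambda2^{-\beta\cdot\alpha/2},\qquad 0\le p<q\le n .$$

Under (B1), $\phi_\alpha$ and $\Lambda_{p,\alpha}$ have uniform limits $\phi$ and $\Lambda_p$ as $\min_i\alpha_i\to\infty$. Summing over the indices $\alpha'\not\le\alpha$ gives
$$|(\Lambda_{q,\alpha}-\Lambda_{p,\alpha})-(\Lambda_q-\Lambda_p)|\le C(q-p)^\lambda\sum_i2^{-\beta_i\alpha_i/2}.\tag{1}$$
Define
$$V_p=\mathbb E[e^{\Lambda_n-\Lambda_{p-1}}\mid\theta,\omega_{1:p}],\qquad Z(\theta)=\mathbb E[e^{\Lambda_n}\mid\theta],\qquad \mathcal Z=\nu(Z).$$

**(B2)** These quantities are finite, and for all values of the arguments
$$V_p(\theta,\omega_{1:p})\le B\,V_p(\theta,\omega'_{1:p}),\qquad Z(\theta)\le B\mathcal Z .$$

The first inequality is the usual consequence of strongly mixing transitions and potentials bounded above and below. It does not itself require mixing. The second says that $\nu$ is an adequate proposal for $\theta$. If the prior is not, one may take $\nu$ to be a pilot approximation and absorb the density ratio into $G_1$. We do not count the cost of finding that pilot.

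Let $\mathcal M_n$ be the class of models satisfying (B1) and (B2). The target is $\pi_n(\varphi)=\mathbb E[\phi e^{\Lambda_n}]/\mathcal Z$.

Condition (B1) replaces (A2) of [1]. That assumption bounds an expression linear in arbitrary scalars by one quadratic in them, so as printed it forces the differences involved to vanish.

### 3.3 Access and cost

An algorithm knows $\nu$, the state spaces, the potentials and the $\varphi_\alpha$. It learns about the dynamics only through *calls*. The *cell* of $\alpha$ is
$$\{\alpha'\in\mathbb N_0^d:\alpha-\mathbf 1\le\alpha'\le\alpha\},$$
and its elements are called corners. A call specifies $p$, $\theta$, $\alpha$ and an arbitrary state $x_{\alpha'}$ for each corner. It returns all the states $F_{p,\theta,\alpha'}(x_{\alpha'},\omega)$, computed with one common seed $\omega$, and costs $2^{\gamma\cdot\alpha}$. The value of the seed is not shown.

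- With **cellwise access**, every call uses a fresh seed. This is simulation from the coupled initial law and coupled kernel of [1, Section 3.4].
- With **replay access**, a call may instead reuse the seed of any earlier call.

Algorithms may be randomized and adaptive, and all other computation is free. Define $\mathrm{Cost}_{\rm cell}(n,\varepsilon)$ and $\mathrm{Cost}_{\rm rep}(n,\varepsilon)$ as the infimum of the worst-case expected cost on $\mathcal M_n$, over algorithms with the given access whose MSE is at most $\varepsilon^2$ on all of $\mathcal M_n$.

For $T\ge2$ define the index $m(T)$ by $m_i=2+\lfloor2\lambda\beta_i^{-1}\log_2T\rfloor$. It satisfies
$$2^{-\beta_i}T^{-\lambda}\le2^{-\beta_im_i/2}\le T^{-\lambda},\qquad 2^{\gamma_im_i}\asymp T^{\lambda r_i}.\tag{2}$$

## 4 Simulation Strategy

### 4.1 Particle filter

A *guide* is a sequence of functions $\check\Lambda_p(\theta,\omega_{1:p})$ with $\check\Lambda_0=0$. Both of our methods use independent runs of the following filter.

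> **Algorithm 1.** The input is a guide and particle numbers $N_1,\dots,N_n$.
>
> - **Initialize.** Draw $\theta\sim\nu$. Start with one empty path and $\hat Z_0=1$.
> - **Iterate** for $p=1,\dots,n$. Draw $N_p$ paths independently from the previous population, in proportion to their weights. Extend each by a fresh seed and give it weight $\exp(\check\Lambda_p-\check\Lambda_{p-1})$. Let $\hat Z_p$ be $\hat Z_{p-1}$ times the average weight.
> - **Output** $\theta$, $\hat Z=\hat Z_n$, and one path $\bar\omega$ drawn in proportion to the final weights.

Let $\xi$ be the law of $(\theta,\omega_{1:n})$ tilted by $e^{\check\Lambda_n}$. From $L$ runs we approximate it by
$$\hat\xi=\sum_{l=1}^L\hat Z^l\delta_{(\theta^l,\bar\omega^l)}\Big/\sum_{l=1}^L\hat Z^l.$$
This is SMC$^2$ with the outer selection and mutation steps removed.

### 4.2 Renormalized increments from a shifted origin

For cellwise access we use the renormalized identity of [1], but start the hierarchy at $m=m(n)$. Given $k\in\mathbb N_0^d$, put $\alpha=m+k$ and $S=\{i:k_i>0\}$, and define
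$$D_k=\sum_{U\subseteq S}(-1)^{|U|}\pi_{n,\alpha-e_U}(\varphi).$$

Take $N_p=n$ and the guide $\check\Lambda_p=\Lambda_{p,\alpha}$. When $\lambda=1$ one may instead weight each step by the largest of the potentials at the corners $\alpha-e_U$, $U\subseteq S$, as [1] does. In either case a run needs $n^2$ calls to the cell of $\alpha$, all with fresh seeds.

With $H_U=\exp(\Lambda_{n,\alpha-e_U}-\check\Lambda_n)$, set
$$\hat D_k=\sum_{U\subseteq S}(-1)^{|U|}\frac{\hat\xi(\phi_{\alpha-e_U}H_U)}{\hat\xi(H_U)},\qquad\text{using }L_k=\big\lfloor\varepsilon^{-2}2^{-(\beta+\gamma)\cdot k/2}\big\rfloor\text{ runs}.\tag{3}$$
Put $\hat D_k=0$ if $L_k=0$. The estimator is $\sum_k\hat D_k$.

### 4.3 The replay filter

**Sparse approximations.** For $h\in(0,1]$ let $t(h)$ be the least integer $t\ge0$ such that $\sum_{\beta\cdot\alpha>2t}2^{-\beta\cdot\alpha/2}\le h$. Put
$$\mathcal J(h)=\{\alpha:\beta\cdot\alpha\le2t(h)\},\qquad \Lambda_p^h=\sum_{\alpha\in\mathcal J(h)}\Delta\Lambda_{p,\alpha},\qquad\phi^h=\sum_{\alpha\in\mathcal J(h)}\Delta\phi_\alpha .$$
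By (B1),
$$|(\Lambda_q^h-\Lambda_p^h)-(\Lambda_q-\Lambda_p)|\le A(q-p)^\lambda h,\qquad|\phi^h-\phi|\le Ah.\tag{4}$$

The sum defining $t(h)$ is at most $C(t+1)^{d-1}2^{-t}$, so $2^{t(h)}\le Ch^{-1}\log^{d-1}(2/h)$. The set $\mathcal J(h)$ is downward closed and has at most $C(t(h)+1)^d$ elements, each with $\gamma\cdot\alpha\le r\,t(h)$. Advancing all its indices by one time step therefore costs at most $Ch^{-r}\log^{3d}(2/h)$.

Now set
$$h_j=2^{-\lambda j}(j+1)^{-2},\qquad c_j=C2^{\lambda rj}(j+1)^{3d+4}.$$
For $C$ large enough and all $j,k\ge0$,
$$\text{one time step at accuracy }2^{-k}h_j\text{ costs at most }c_j2^{rk}(k+1)^{3d}.\tag{5}$$

**The filter.** Let $J=\lfloor\log_2n\rfloor$ and $\Sigma=\sum_{j=0}^J(2^{-j}c_j)^{1/2}$. If $2^j$ is the largest power of two dividing $p$, define
$$\check\Lambda_p=\check\Lambda_{p-2^j}+\Lambda_p^{h_j}-\Lambda_{p-2^j}^{h_j},\qquad N_p=\big\lceil n\Sigma\,(2^jc_j)^{-1/2}\big\rceil .\tag{6}$$
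A particle at time $p$ stores $\check\Lambda_p$ and its states at the indices in $\mathcal J(h_j)$. It computes them by running its last $2^j$ seeds from its ancestor at time $p-2^j$. That time is either zero or divisible by $2^{j+1}$, so the required starting states have been stored.

**The estimator.** For $k\ge0$ and $h=2^{-k}h_J$, define the pair
$$\Psi_k=(1,\phi^h)\exp(\Lambda_n^h-\check\Lambda_n),$$
and let $\Psi_{-1}=0$. For each $k$, average $\hat Z\,(\Psi_k-\Psi_{k-1})(\theta,\bar\omega)$ over $\lfloor\varepsilon^{-2}2^{-(1+r/2)k}\rfloor$ runs, an empty average being zero. Only the output path of each run is replayed at this accuracy.

Sum these averages over $k$ to obtain a pair $(\hat E_0,\hat E_1)$. Return $\hat E_1/\hat E_0$ truncated to $[-A',A']$, where $A'=A\sum_\alpha2^{-\beta\cdot\alpha/2}\ge|\phi|$. Return zero if $\hat E_0=0$. Taking the ratio only at the end follows [7, 8].

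## 5 Theoretical Results

There is $\varepsilon_0>0$, depending only on the fixed constants of Section 3.2, such that the following hold for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$.

**Theorem 1.** *On the class defined by (B1) and (B2), with $\beta_i>\gamma_i$ for all $i$,*
$$\mathrm{Cost}_{\rm cell}(n,\varepsilon)\asymp\varepsilon^{-2}n^{2+\lambda R}.$$
*The estimator of Section 4.2, run with tolerance $c\varepsilon$, attains this order.*

*Proof.* The lower bound is Proposition A.1 with $T=n$. The upper bound is Proposition A.3. ∎

**Theorem 2.** *On the same class, $\mathrm{Cost}_{\rm rep}(n,\varepsilon)\asymp\varepsilon^{-2}n^2$ if $\lambda r<1$. If $\lambda r\ge1$, then*
$$c\,\varepsilon^{-2}n^{1+\lambda r}\le\mathrm{Cost}_{\rm rep}(n,\varepsilon)\le C\varepsilon^{-2}n^{1+\lambda r}(\log n)^{3d+6}.$$
*The estimator of Section 4.3, run with tolerance $c\varepsilon$, attains the upper bounds.*

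*Proof.* Combine Propositions A.2 and A.4. ∎

For comparison, take a single index $m(n)+k$ with $2^{-\beta_ik_i/2}\asymp\varepsilon$. By (B1) and (1) its bias is $\mathcal O(\varepsilon)$, and by Lemma A.2 it needs $\mathcal O(\varepsilon^{-2})$ runs. This gives the single-level cost quoted in the introduction.

### 5.1 Smaller classes

One might hope to escape Theorem 1 by assuming finite memory, fast weak convergence or simple state spaces. The sum over directions survives each of these restrictions.

**Proposition 1.** *Consider cellwise algorithms that need only be accurate on a subclass of $\mathcal M_n$.*

*(a) Let $\lambda=1$ and let $T\ge2$ divide $n$. On the models whose signal restarts independently every $T$ steps, the cost is at least $c\varepsilon^{-2}n^2T^R$.*

*(b) Let $w\in(0,\infty)^d$. On the models with $|\Delta\pi_{n,\alpha}(\varphi)|\le2^{-w\cdot\alpha}$ for all $\alpha$, the lower bound of Theorem 1 holds whenever $\varepsilon\le c2^{-w\cdot m(n)}$.*

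*(c) There are two models, depending on $n$ and $\varepsilon$, on which the cost is at least $c\varepsilon^{-2}n^{1+\lambda R}$. They have at most $2^d+1$ states at each index, and their coarse states are coordinate projections of their fine states.*

*Proof.* Parts (a) and (b) follow from Proposition A.1 and the properties of Example 1 below. Part (c) is contained in Proposition A.2. ∎

## 6 Hard Examples

In all three examples $\theta$ is uniform on $\{-1,1\}$ and $\varphi_\alpha=\theta$. The observations are binary and all equal to one. The potential $G(x)$ is the probability of observing one and lies in $[1/5,9/10]$, so assumption (A1) of [1] also holds.

Each example depends on an unknown sign $s$ and a number $\eta\in(0,1/2]$. Put
$$t=\eta/n,\qquad a=2^{-\max_i\beta_i}/(4d).$$
Given an index $m$, let $P_\alpha$ be the projection that sets to zero each coordinate $i$ with $\alpha_i<m_i$.

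### Example 1: a parity with relabelled states

Let $T\ge2$ divide $n$, and suppose that $T=n$ or $\lambda=1$. Put $m=m(T)$. Fix an integer $M$ and functions $b:[M]\to\{-1,1\}$ and $j:[M]\to[M]$.

A state is a triple consisting of a label, a vector $x\in\{-1,0,1\}^d$ and a coin $\zeta\in\{-1,0,1\}$. If $\alpha\ge m-\mathbf 1$, the label is a *name* $u\in[M]$. Otherwise it is a *pair* in $\{-1,1\}\times[M]$. The dynamics are as follows.

- **Renewal steps**, at $p=1,T+1,2T+1,\dots$ The seed gives a uniform $u\in[M]$ and uniform signs $\sigma_1,\dots,\sigma_{d-1}$, all independent. Define $\sigma_d$ by
$$\sigma_1\cdots\sigma_d=s\,\theta\,b(u).$$
The new label is $u$ or $(b(u),j(u))$, according to the index. Set $x=P_\alpha\sigma$ and $\zeta=0$.
- **Coin steps**, at all other times. The seed gives independent uniforms $U_1,\dots,U_M$ on $[0,1]$. The label and $x$ are kept. For a pair $(b,j)$, the new coin is $+1$ if $U_j\le(1+bt)/2$ and $-1$ otherwise. A name $u$ behaves as the pair $(b(u),j(u))$. We call $j$ the *slot* of the label.

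The potential is
$$G=\tfrac12\big(1+\tfrac12\zeta\big)\exp\Big(\frac aT\sum_ix_i\Big).$$

*Verification of (B1).* Along a trajectory, the coins are the same at all indices. Hence for $\alpha\ne0$ the difference $\Delta(\Lambda_{q,\alpha}-\Lambda_{p,\alpha})$ vanishes unless $\alpha=m_ie_i$ for some $i$. In that case, by (2), its modulus is at most
$$a\,\frac{q-p}T\le a\Big(\frac{q-p}T\Big)^\lambda\le(q-p)^\lambda2^{-\beta_im_i/2}.$$

*Verification of (B2).* Suppose $k\le T-1$ steps remain in the current block after time $p$. Up to a factor depending only on $(p,\theta)$, the function $V_p$ equals
$$(1+\zeta_p/2)\,(1+b(u)t/2)^k\exp\Big(\frac{a(k+1)}T\sum_i\sigma_i\Big).$$
Any two of its values have ratio at most $3e^{0.51}e^{0.5}<10$. Also $Z(\theta)\le2\mathcal Z$, because the prior is uniform on two points.

*The posterior.* Write $e^{a\sigma_i}=\cosh a+\sigma_i\sinh a$. Every proper subset of the signs is uniform and independent of $u$. Therefore
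$$\mathbb E\Big[\prod_ie^{a\sigma_i}\Bigm|u,\theta\Big]=\cosh^da+s\theta b(u)\sinh^da .$$
Put $\bar b=M^{-1}\sum_ub(u)$ and $z_\pm=(1\pm\bar b)(1\pm t/2)^{T-1}$. Each block contributes to $Z(\theta)$ a factor proportional to $1+s\theta\chi$, where
$$\chi=\tanh^d(a)\,\frac{z_+-z_-}{z_++z_-}.$$
It follows that
$$\pi_n(\varphi)=s\tanh\Big(\frac nT\operatorname{artanh}\chi\Big).$$
At $\bar b=0$ we have $\chi=\tanh^d(a)\tanh\big((T-1)\operatorname{artanh}(t/2)\big)\asymp Tt$. By continuity, for all $\bar b$ in a neighbourhood of zero that does not depend on $M$,
$$c\eta\le s\,\pi_n(\varphi)\le C\eta.\tag{7}$$

If $\alpha\not\ge m$, some sign is missing, so the likelihood does not depend on $\theta$ and $\pi_{n,\alpha}(\varphi)=0$. If $\alpha\ge m$, then $\pi_{n,\alpha}(\varphi)=\pi_n(\varphi)$. Thus $\Delta\pi_{n,\alpha}(\varphi)$ vanishes except at $\alpha=m$, where it equals $\pi_n(\varphi)$.

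### Example 2: one rare jump

Let $m=m(n)$ and $\emptyset\ne S\subseteq[d]$. A seed consists of two independent vectors $v(1)$ and $v(-1)$. The vector $v(\theta)$ is zero with probability $1-1/n$, and equals $\sigma\in\{-1,1\}^S$ with probability
$$n^{-1}2^{-|S|}\Big(1+s\theta\eta\prod_{i\in S}\sigma_i\Big).$$
The signal starts from zero. At index $\alpha$, a zero state moves to $P_\alpha v(\theta)$ and any other state stays fixed. The potential is $G(x)=\frac12\exp(\frac an\sum_ix_i)$.

The signal at index $\alpha$ is the projection of the limiting signal, so (B1) holds as in Example 1. The values of $V_p$ have ratio at most $e^{1/2}$, so (B2) holds.

Let $\rho$ be the fraction of the times $1,\dots,n$ at which the limiting signal is nonzero. Expanding the exponential as before gives
$$\pi_n(\varphi)=s\eta\,\frac{\mathbb E[\sinh^{|S|}(a\rho)]}{\mathbb E[\cosh^{|S|}(a\rho)]}.$$
Since $\mathbb P(\rho\ge1/2)\ge1-e^{-1/2}$, (7) holds.

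### Example 3: a biased coin

A seed consists of independent signs $v(1)$ and $v(-1)$ with $\mathbb E[v(\theta)]=s\theta t$. At every index the new state is $v(\theta)$, and $G(x)=\frac12(1+x/2)$. Conditions (B1) and (B2) are immediate. The posterior mean is $s\tanh(n\operatorname{artanh}(t/2))$, so (7) holds.

## 7 Conclusion

On the class $\mathcal M_n$, the renormalized multi-index identity of [1] gives an optimal cellwise algorithm once its coarsest index is matched to the horizon. The remaining factor $n^{\lambda R}$ cannot be reduced by any choice of coupling potential, resampling scheme, MCMC kernel or index set. Replay does reduce it, and restores the cost $n^2\varepsilon^{-2}$, up to logarithms, exactly when $\beta_i\ge2\lambda\gamma_i$ for every $i$.

These are worst-case results. They leave room for better bounds for particular dissipative SPDEs, and do not settle the conjecture of [4] for diffusions. Our upper bounds need a known horizon and pathwise error bounds, so they do not cover the Gaussian numerical example of [1]. We have also not determined the optimal cost when arbitrary sets of indices can share a seed but seeds cannot be replayed.

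## Appendix A: Main Proofs

### A.1 Lower bounds

We use two standard facts [20]. The first is Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$. The second is that random signs with means $x$ and $-x$, where $0\le x\le1/2$, satisfy
$$\mathrm{KL}=x\log\frac{1+x}{1-x}\le3x^2.\tag{8}$$

Throughout we take $\eta=C\varepsilon$, with $C$ so large that (7) gives $s\pi_n(\varphi)\ge4\varepsilon$. We choose $\varepsilon_0$ so that $\eta\le1/2$.

Consider an algorithm with MSE at most $\varepsilon^2$ and expected cost at most $W<\infty$ on some class. Stop it just before its cost would exceed $16W$. Its *transcript* consists of its internal randomness, its calls and the replies.

**Lemma A.1.** *For each $s=\pm1$, draw a model which, with probability at least $1-\delta$, belongs to the class and satisfies $s\pi_n(\varphi)\ge4\varepsilon$. Then the laws $\mathbb P_\pm$ of the transcript satisfy $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge3/4-2\delta$.*

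*Proof.* On such a model, Markov's inequality shows that the algorithm is stopped with probability at most $1/16$. It also shows that the error is at least $4\varepsilon$ with probability at most $1/16$. The sign of the output therefore identifies $s$ with error probability at most $1/8+\delta$ under each law. ∎

**Proposition A.1.** *Suppose a cellwise algorithm has MSE at most $\varepsilon^2$ and expected cost at most $W$ on all instances of Example 1 that satisfy (7). Then $W\ge c\varepsilon^{-2}n^2T^{\lambda R}$.*

*Proof.* Draw all the values $b(u)$ and $j(u)$ independently and uniformly. As $M\to\infty$, $\bar b\to0$ in probability, so Lemma A.1 applies with $\delta\to0$. Every call costs at least one, so there are at most $K=\lfloor16W\rfloor$ calls. We bound $\mathrm{TV}(\mathbb P_+,\mathbb P_-)$ from above in four steps.

*Step 1: side information.* Draw in advance two lists, each of $K$ independent uniform names. The first supplies the successive names for renewal calls with $\alpha\not\ge m$. The second does so for renewal calls with $\alpha\ge m$. This leaves the law of the transcript unchanged. The lists intersect with probability at most $K^2/M$.

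Call a name *open* if it is on the first list and *closed* otherwise. Let $\mathcal S$ consist of

- the two lists;
- the values $b(u)$ and $j(u)$ for all open names;
- the products $b^*(u)=s\,b(u)$ for all closed names.

The law of $\mathcal S$ does not depend on $s$. Given $\mathcal S$ and $s$, the slots of the closed names are still independent and uniform. From now on, condition on a value of $\mathcal S$ whose lists are disjoint.

*Step 2: renewal calls are uninformative.* Suppose $\alpha\not\ge m$. The name used is open, so both forms of its label are determined by $\mathcal S$. Some $i$ has $\alpha_i<m_i$, and no corner shows $\sigma_i$. The signs that are shown are therefore uniform.

Suppose instead that $\alpha\ge m$. Every corner is at least $m-\mathbf 1$, so the only label shown is a closed name $u$. The signs are uniform subject to having product $\theta b^*(u)$.

In both cases the law of the reply depends neither on $s$ nor on the closed slots.

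*Step 3: removing the closed slots.* A coin call *clashes* if one of its labels is a closed name whose slot equals the slot of a different label in the same call. Define an ideal simulator which gives each distinct closed name in a coin call its own fresh uniform variable, and otherwise behaves like the real one.

For any fixed slots, the two simulators have the same reply law on calls that do not clash. Their transcript laws therefore agree on transcripts with no clash.

The ideal transcript is independent of the closed slots. A call contains at most $4^d$ ordered pairs of labels, and each pair causes a clash with probability at most $1/M$. Hence, for each $s$, the real and ideal transcript laws are within $4^dK/M$ in total variation.

*Step 4: information in the ideal transcript.* The only parts of a reply whose conditional law depends on $s$ are the coins of closed names. In a given call there are at most $2^d$ of them. They are independent of each other and of the rest of the reply, and have means $s\,b^*(u)t$.

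Names occur only in calls with $\alpha\ge m-\mathbf 1$, and there are at most $16W2^{-\gamma\cdot(m-\mathbf 1)}$ such calls. By the chain rule for relative entropy and (8), the two ideal laws satisfy
$$\mathrm{KL}\le16W2^{-\gamma\cdot(m-\mathbf 1)}\cdot2^d\cdot3t^2 .$$

Averaging over $\mathcal S$ and combining the four steps gives
$$\tfrac34-2\delta\le\frac{K^2+2\cdot4^dK}{M}+C\big(Wt^22^{-\gamma\cdot m}\big)^{1/2}.$$
Letting $M\to\infty$ yields $W\ge ct^{-2}2^{\gamma\cdot m}$. The claim follows from (2) and $t=C\varepsilon/n$. ∎

**Proposition A.2.** *With cellwise access, the two instances of Example 2 with $S=[d]$ require $W\ge c\varepsilon^{-2}n^{1+\lambda R}$. Moreover,*
$$\mathrm{Cost}_{\rm rep}(n,\varepsilon)\ge c\varepsilon^{-2}\max\{n^2,n^{1+\lambda r}\}.$$

*Proof.* In Examples 2 and 3, Lemma A.1 holds with $\delta=0$. By Pinsker's inequality, the two transcript laws then have $\mathrm{KL}\ge1$. By (8), the two laws of an entire seed have $\mathrm{KL}\le6\eta^2/n$ in Example 2 and $\mathrm{KL}\le6\eta^2/n^2$ in Example 3.

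Take Example 2 with $S=[d]$ and cellwise access. A call with $\alpha\not\ge m$ reveals at most a proper subset of the coordinates of a fresh $v(\theta)$. The law of this subset does not depend on $s$. There are at most $16W2^{-\gamma\cdot m}$ other calls. The chain rule gives $1\le96W2^{-\gamma\cdot m}\eta^2/n$, and (2) gives the first claim.

Now allow replay, and take Example 2 with $S=\{i\}$, where $r_i=r$. Replies to calls with $\alpha_i<m_i$ do not depend on the seed at all. A seed is thus independent of the transcript until its first use with $\alpha_i\ge m_i$. Reveal it entirely at that moment, which can only increase the relative entropy. At most $16W2^{-\gamma_im_i}$ seeds are revealed, so $W\ge c\varepsilon^{-2}n^{1+\lambda r}$.

Finally, in Example 3 reveal every seed at its first use. At most $16W$ seeds are revealed, so $W\ge c\varepsilon^{-2}n^2$. ∎

### A.2 Upper bounds

The next lemma is standard in substance; see [12, 19]. We prove it in the form that we need.

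**Lemma A.2.** *Assume (B2). Suppose that $\sum_pN_p^{-1}\le1$ and that $|\check\Lambda_p-\Lambda_p|\le K$ for all $p$. Then, for bounded $\psi$ and with constants that also depend on $K$,*
$$\mathbb E[\hat Z\psi(\theta,\bar\omega)]=\mathbb E[e^{\check\Lambda_n}\psi],\qquad\mathbb E[\hat Z^2]\le C\mathcal Z^2,\qquad\|\hat\xi(\psi)-\xi(\psi)\|_{L^2}\le C\|\psi\|_\infty L^{-1/2}.$$

*Proof.* Condition on $\theta$ and put
$$\check V_p=\mathbb E[\psi e^{\check\Lambda_n-\check\Lambda_{p-1}}\mid\theta,\omega_{1:p}],\qquad Y_p=\frac{\hat Z_{p-1}}{N_p}\sum_{i=1}^{N_p}\check V_p(\omega^i_{1:p}),\qquad Y_0=\mathbb E[\psi e^{\check\Lambda_n}\mid\theta].$$
Let $\mathcal F_p$ be generated by $\theta$ and the particles up to time $p$. Given $\mathcal F_{p-1}$, the particles at time $p$ are i.i.d. Also
$$\check V_{p-1}=e^{\check\Lambda_{p-1}-\check\Lambda_{p-2}}\,\mathbb E[\check V_p\mid\theta,\omega_{1:p-1}],$$
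so $(Y_p)$ is a martingale. Since $Y_n=\mathbb E[\hat Z\psi(\theta,\bar\omega)\mid\mathcal F_n]$, the first claim follows.

For $\psi=1$, any two values of $\check V_p$ have ratio at most $B'=Be^{4K}$. Hence
$$\mathbb E[Y_p^2\mid\mathcal F_{p-1}]\le(1+B'/N_p)Y_{p-1}^2 .$$
Iterating gives $\mathbb E[\hat Z^2\mid\theta]\le e^{B'}Y_0^2\le e^{B'}(e^KB\mathcal Z)^2$, which is the second claim.

For the third, put $w_l=\hat Z^l/\mathbb E[\hat Z]$. As $\mathbb E[\hat Z]\ge e^{-K}\mathcal Z$, we have $\mathbb E[w_l^2]\le C$. Now write
$$\hat\xi(\psi)-\xi(\psi)=\hat\xi(\psi)\,\frac1L\sum_l(1-w_l)+\frac1L\sum_l\big(w_l\psi(\theta^l,\bar\omega^l)-\xi(\psi)\big).$$
Both averages have centred i.i.d. terms, and $|\hat\xi(\psi)|\le\|\psi\|_\infty$. ∎

**Proposition A.3.** *On $\mathcal M_n$, the estimator of Section 4.2 has MSE at most $C\varepsilon^2$ and cost at most $C\varepsilon^{-2}n^{2+\lambda R}$.*

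*Proof.* Fix $k$. All the corners $\alpha-e_U$, $U\subseteq S$, are at least $m(n)$. By (1) and (2), each satisfies $|\Lambda_{p,\alpha-e_U}-\Lambda_p|\le C$. If $\lambda=1$, their one-step log-potentials are all within $C/n$ of the limit, and so is their maximum. Lemma A.2 therefore applies to either guide with $K\le C$, and $c\le H_U\le C$.

*A norm for mixed differences.* Any real function $f$ on the subsets of $S$ has a unique expansion $f(U)=\sum_{Q\subseteq U}\tilde f(Q)$, in which
$$\tilde f(Q)=\sum_{U\subseteq Q}(-1)^{|Q\setminus U|}f(U).$$
Define
$$\|f\|=\sum_{Q\subseteq S}\kappa(Q)|\tilde f(Q)|,\qquad\kappa(Q)=\prod_{i\in Q}2^{\beta_ik_i/2}.$$
The coefficient of a product $fg$ at $Q$ is $\sum_{Q_1\cup Q_2=Q}\tilde f(Q_1)\tilde g(Q_2)$, and $\kappa(Q_1\cup Q_2)\le\kappa(Q_1)\kappa(Q_2)$. Hence $\|fg\|\le\|f\|\|g\|$ and $\|e^f\|\le e^{\|f\|}$.

Suppose that $f\ge c$ and $\|f\|\le C$, and put $g=1/f$. For $Q\ne\emptyset$ the coefficient of $fg$ at $Q$ is zero. Its terms with $Q_2=Q$ sum to $f(Q)\tilde g(Q)$, so
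$$f(Q)\,\kappa(Q)|\tilde g(Q)|\le\|f\|\sum_{Q_2\subsetneq Q}\kappa(Q_2)|\tilde g(Q_2)| .$$
Induction on $|Q|$, starting from $\tilde g(\emptyset)=1/f(\emptyset)$, gives $\|1/f\|\le C$.

*Bounds on the integrands.* If $f(U)=f_{\alpha-e_U}$, then $(-1)^{|Q|}\tilde f(Q)$ is the sum of $\Delta f_{\alpha'}$ over the indices $\alpha'\le\alpha$ that agree with $\alpha$ on $Q$. For $f_\alpha=\Lambda_{n,\alpha}$ and $Q\ne\emptyset$, (B1) and (2) give
$$|\tilde f(Q)|\le Cn^\lambda\prod_{i\in Q}2^{-\beta_i(m_i+k_i)/2}\le C/\kappa(Q).$$
Subtracting $\check\Lambda_n$ changes only the coefficient at $\emptyset$, which becomes bounded. Thus $\|\log H\|\le C$, and so $\|H\|\le C$. The same summation gives $\|\Phi\|\le C$ for $\Phi(U)=\phi_{\alpha-e_U}$. These bounds hold for every $(\theta,\omega_{1:n})$.

*The error of one increment.* For a probability measure $\mu$ on $(\theta,\omega_{1:n})$, let $\Gamma(\mu)=\mu(\Phi H)/\mu(H)$. The bounds above give $\|1/\mu(H)\|\le C$ and $\|\Gamma(\mu)\|\le C$. Moreover,
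$$\Gamma(\hat\xi)-\Gamma(\xi)=\frac{(\hat\xi-\xi)(\Phi H)-\Gamma(\xi)\,(\hat\xi-\xi)(H)}{\hat\xi(H)} .$$
The norm of this difference is at most $C$ times a sum of at most $2^{d+1}$ terms $|(\hat\xi-\xi)(\psi)|$, each with $\|\psi\|_\infty\le C$.

Up to a common sign, $D_k$ and $\hat D_k$ are the coefficients of $\Gamma(\xi)$ and $\Gamma(\hat\xi)$ at $Q=S$. Since $\kappa(S)=2^{\beta\cdot k/2}$, Lemma A.2 yields
$$|D_k|\le C2^{-\beta\cdot k/2},\qquad\|\hat D_k-D_k\|_{L^2}\le C2^{-\beta\cdot k/2}L_k^{-1/2}\quad\text{if }L_k\ge1 .$$

*Summation.* By (3), whether or not $L_k=0$,
$$\|\hat D_k-D_k\|_{L^2}\le C\varepsilon2^{-(\beta-\gamma)\cdot k/4}.$$
The series $\sum_kD_k$ converges absolutely and telescopes to $\pi_n(\varphi)$. Minkowski's inequality then bounds the total error by $C\varepsilon$. The cost is
$$\sum_kL_kn^22^{\gamma\cdot(m+k)}\le C\varepsilon^{-2}n^22^{\gamma\cdot m},$$
and (2) completes the proof. ∎

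**Proposition A.4.** *On $\mathcal M_n$, the estimator of Section 4.3 has MSE at most $C\varepsilon^2$ and cost at most $C\varepsilon^{-2}n^2\Sigma^2$. Here $\Sigma\le C$ if $\lambda r<1$, and $\Sigma^2\le Cn^{\lambda r-1}(\log n)^{3d+6}$ otherwise.*

*Proof.* The bounds on $\Sigma$ follow directly from the definition of $c_j$.

*Stability.* Unrolling (6) splits $\{1,\dots,p\}$ into blocks whose lengths are distinct powers of two. By (4),
$$|\check\Lambda_p-\Lambda_p|\le A\sum_{j\ge0}2^{\lambda j}h_j\le2A .$$
At most $n2^{-j}$ times $p$ correspond to a given $j$ in (6). Therefore
$$\sum_p\frac1{N_p}\le\sum_{j=0}^Jn2^{-j}\,\frac{(2^jc_j)^{1/2}}{n\Sigma}=1,$$
and Lemma A.2 applies with $K=2A$.

*Cost.* We have $n\Sigma(2^jc_j)^{-1/2}\ge n2^{-j}\ge1$, so rounding up in (6) at most doubles the particle number. By (5), a particle at such a time costs at most $2^jc_j$. One run therefore costs at most
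$$\sum_{j=0}^Jn2^{-j}\cdot2n\Sigma(2^jc_j)^{-1/2}\cdot2^jc_j=2n^2\Sigma^2 .$$
Evaluating $\Psi_k-\Psi_{k-1}$ on the output path costs at most $nc_J2^{rk}(k+1)^{3d}$, and $nc_J\le n^22^{-J}c_J\le n^2\Sigma^2$. Since $r<2$, the total cost is at most
$$C\varepsilon^{-2}n^2\Sigma^2\sum_{k\ge0}2^{-(1-r/2)k}(k+1)^{3d}\le C\varepsilon^{-2}n^2\Sigma^2 .$$

*Error.* Since $n^\lambda h_J\le2$, (4) shows that $\Psi_k$ is within $C2^{-k}$ of the bounded pair $(1,\phi)e^{\Lambda_n-\check\Lambda_n}$. Hence $|\Psi_k-\Psi_{k-1}|\le C2^{-k}$ for all $k\ge0$. By Lemma A.2,
$$\sum_{k\ge0}\mathbb E[\hat Z(\Psi_k-\Psi_{k-1})]=\mathcal Z\,(1,\pi_n(\varphi)),\qquad\|\hat Z(\Psi_k-\Psi_{k-1})\|_{L^2}\le C\mathcal Z2^{-k}.$$
Whether or not it receives any runs, level $k$ thus contributes an $L^2$ error of at most $C\mathcal Z\varepsilon2^{-(2-r)k/4}$. Summing over $k$ gives
$$\|\hat E_0-\mathcal Z\|_{L^2}+\|\hat E_1-\mathcal Z\pi_n(\varphi)\|_{L^2}\le C\mathcal Z\varepsilon .$$

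If $\hat E_0\ge\mathcal Z/2$, the error of the truncated ratio is at most
$$\frac2{\mathcal Z}\Big(|\hat E_1-\mathcal Z\pi_n(\varphi)|+A'|\hat E_0-\mathcal Z|\Big).$$
Otherwise it is at most $2A'\le4A'|\hat E_0-\mathcal Z|/\mathcal Z$. Its $L^2$ norm is therefore at most $C\varepsilon$. ∎
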